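# Exact Ordinal Mind Change Complexity of Unions of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Jain and Sharma proved that unions of up to $n+1$ pattern languages can be identified from positive and negative data with the ordinal mind change bound $\omega\cdot n$. They left open whether a smaller bound is possible. We determine the exact complexity over every finite alphabet: it is $\omega\cdot n$ over two or more letters, and $n$ over one letter.

More generally, we determine the complexity for every oracle $A$ and every success probability $\delta>0$. It is $\omega\cdot\lceil\delta n\rceil$ if there are at least two letters and $A$ does not compute the halting problem. In all other cases it is $\lceil\delta(n+1)\rceil-1$. These values do not depend on the ordinal notation used, and they do not change if the final hypothesis may make finitely many errors. The transfinite lower bound holds already for unions of one fixed pattern language with $n$ languages of the form $u\Sigma^+v$.

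*Key words:* Inductive inference, mind change complexity, ordinals, pattern languages

## 1 Introduction

Suppose a learner receives positive and negative examples of a language from a known finite list. It can avoid changing its mind by waiting until the data leave only one language. Suppose instead that it has a finite list of *descriptions*, and cannot tell which of them define the same language. Now the wait may never end. The learner has to guess, although it can promise to make no more guesses than there are descriptions. If later data can force it to draw up a new list, it must also be allowed to revise this promise.

The ordinal counters of Freivalds and Smith [6] measure behavior of this kind. The learner starts with a constructive ordinal and lowers it at every mind change. The bound $\omega$ permits one finite promise, and the bound $\omega\cdot n$ permits $n$ successive promises.

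The pattern languages of Angluin [2] and their bounded unions are a standard test case for this measure. Let $PATTERN^{n}$ be the class of unions of at most $n$ pattern languages. For positive data, Jain and Sharma [10] showed that its complexity is exactly $\omega^n$. Further work on positive data includes the topological characterization of Luo and Schulte [15] and the bounds of de Brecht and Yamamoto [4] for unbounded unions of restricted pattern languages.

For positive and negative data (informants), Lange and Zeugmann [14] observed that a single pattern language can be learned without mind changes. Ambainis, Jain and Sharma [1, Theorem 16] proved that $\omega\cdot n$ suffices for $PATTERN^{n+1}$, and asked whether this can be improved. Upper bounds of the same form were later obtained for classes of logic programs [11]. We know of no earlier transfinite lower bound for identifying $PATTERN^{n+1}$ from informants.

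We show that $\omega\cdot n$ is optimal over every alphabet $\Sigma$ with at least two letters. We also determine exactly how far oracles and randomization can lower it. With $K$ the halting set and $A$ the learner's oracle, the least bounds for $PATTERN^{n+1}$ are as follows.

| | deterministic | success probability $\delta$ |
|---|---|---|
| $\mathrm{card}(\Sigma)\ge2$ and $K\not\le_T A$ | $\omega\cdot n$ | $\omega\cdot\lceil\delta n\rceil$ |
| $\mathrm{card}(\Sigma)=1$ or $K\le_T A$ | $n$ | $\lceil\delta(n+1)\rceil-1$ |

Thus the transfinite complexity is caused entirely by the requirement that the learner be computable. An oracle either removes it or does not reduce it at all.

The closest earlier techniques come from the inclusion problem for pattern languages. Jiang, Salomaa, Salomaa and Yu [12] proved this problem undecidable. Freydenberger and Reidenbach [7] and Bremer and Freydenberger [5] treated fixed alphabets, and [5] also bounds the number of variables. Our lower bound needs more than undecidability. We construct descending chains of pattern languages in which, outside one fixed pattern language, each step is strict just when a prescribed computation halts. Each such chain forces arbitrarily many mind changes at the price of a single additional pattern.

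Section 2 fixes the learning model. Section 3 states the main theorem and proves the upper bounds. Section 4 constructs the chains, and Section 5 proves the lower bounds.

## 2 Preliminaries

We write $N=\{0,1,2,\ldots\}$, $K$ for the halting set, and $\le_T$ for Turing reducibility. Fix a finite nonempty alphabet $\Sigma$. A language is a subset of $\Sigma^+$, and a grammar is an index of an r.e. language in a fixed acceptable numbering. We write $L=^*L'$ if $L$ and $L'$ have finite symmetric difference.

**Definition 1** [9] An *informant* for $L$ is an infinite sequence $I$ whose entries are exactly the pairs $(w,1)$ with $w\in L$ and $(w,0)$ with $w\in\Sigma^+-L$. Its initial segment of length $s$ is $I[s]$. The set of all finite initial segments of informants is $SEG$.

The empty segment is $\Lambda$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. A segment is *consistent* with $L$ if it is an initial segment of an informant for $L$.

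We use Kleene's system $O$ of ordinal notations, with its ordering $\prec$; see [18]. The ordinal denoted by $\alpha\in O$ is $\|\alpha\|$. The notations $\preceq\alpha$ contain exactly one notation for each ordinal $\le\|\alpha\|$, and $\prec$ orders them as their ordinals.

**Definition 2** [1,6] Let $\alpha\in O$.

(a) An *$\alpha$-learner* is a pair of maps $\mathbf M:SEG\to N\cup\{?\}$ and $\mathbf F:SEG\to O$ with $\mathbf F(\Lambda)=\alpha$ such that, for $\sigma\subseteq\tau$, we have $\mathbf F(\sigma)\succeq\mathbf F(\tau)$, and $\mathbf M(\sigma)\ne{?}$ implies $\mathbf M(\tau)\ne{?}$.

(b) The learner *succeeds* on an informant $I$ for $L$ if $\mathbf M(I[s])$ converges to a grammar for $L$ and, for all $s$,
$$?\ne\mathbf M(I[s])\ne\mathbf M(I[s+1])\ \Rightarrow\ \mathbf F(I[s])\succ\mathbf F(I[s+1]).$$
It *$*$-succeeds* if the same holds with a grammar for some $L'=^*L$.

(c) A class $\mathcal C$ belongs to $\mathbf{InfEx}_\alpha$ if some computable $\alpha$-learner succeeds on every informant for every $L\in\mathcal C$.

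We next give the learner an oracle and, as in probabilistic inference [17], a fair coin.

**Definition 3** Let $A\subseteq N$ and $0<\delta\le1$.

(a) A *probabilistic $\alpha$-learner with oracle $A$* is a family $(\mathbf M_r,\mathbf F_r)$, $r\in\{0,1\}^N$, of $\alpha$-learners computed by one Turing machine with access to $A$ and $r$. Probabilities refer to the uniform measure on $r$.

(b) A class $\mathcal C$ belongs to $\mathbf{InfEx}_\alpha[A,\delta]$ if some such learner succeeds with probability at least $\delta$ on every informant for every $L\in\mathcal C$.

(c) $\mathbf{InfEx}^*_\alpha[A,\delta]$ is defined in the same way from $*$-success.

Clearly $\mathbf{InfEx}_\alpha\subseteq\mathbf{InfEx}_\alpha[A,\delta]\subseteq\mathbf{InfEx}^*_\alpha[A,\delta]$.

In upper bound proofs we describe counters by ordinals. This is justified as follows. If $\|\alpha\|\ge\omega\cdot k$, a machine can store the notations below $\alpha$ for $0,\omega,\ldots,\omega\cdot(k-1)$. By taking successors it computes the notation below $\alpha$ for any $\omega\cdot i+c$ with $i<k$. It represents the initial value of its counter by $\alpha$ itself. Finite counters are handled in the same way.

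## 3 Exact Complexity of Unions of Pattern Languages

**Definition 4** [2] A *pattern* is a nonempty finite string of letters from $\Sigma$ and variables from a countably infinite set disjoint from $\Sigma$. A *substitution* $\theta$ replaces each variable by a member of $\Sigma^+$ and fixes the letters. The language of a pattern $p$ is
$$\mathbf{Lang}(p)=\{p\theta\mid\theta\text{ is a substitution}\}.$$
For a set $S$ of patterns, $\mathbf{Lang}(S)=\bigcup_{p\in S}\mathbf{Lang}(p)$.

For a set $\mathcal P$ of patterns, let
$$PATTERN^n(\mathcal P)=\{\mathbf{Lang}(S)\mid S\subseteq\mathcal P,\ 1\le\mathrm{card}(S)\le n\}.$$
We omit $\mathcal P$ when it is the set of all patterns.

Every string in $\mathbf{Lang}(p)$ has length at least $|p|$, and membership is decidable uniformly in $p$. A pattern is *regular* if no variable occurs twice in it. It is *canonical* if its variables, in order of first occurrence, are $x_1,x_2,\ldots$. Angluin [2] proved that, when $\mathrm{card}(\Sigma)\ge2$, distinct canonical patterns have distinct languages.

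Our main result is the following.

**Theorem 5** *Let $n\ge1$, $A\subseteq N$ and $0<\delta\le1$. Put*
$$\xi=\begin{cases}\omega\cdot\lceil\delta n\rceil,&\text{if }\mathrm{card}(\Sigma)\ge2\text{ and }K\not\le_TA;\\ \lceil\delta(n+1)\rceil-1,&\text{otherwise.}\end{cases}$$
*For every $\alpha\in O$, the following are equivalent:*

*(a) $PATTERN^{n+1}\in\mathbf{InfEx}_\alpha[A,\delta]$;*

*(b) $PATTERN^{n+1}\in\mathbf{InfEx}^*_\alpha[A,\delta]$;*

*(c) $\|\alpha\|\ge\xi$.*

*For $\delta=1$, the learner in (a) can be chosen deterministic.*

The case $A=\emptyset$, $\delta=1$ answers the question of [1].

**Corollary 6** *Let $n\ge1$. If $\mathrm{card}(\Sigma)\ge2$, then $PATTERN^{n+1}\in\mathbf{InfEx}_\alpha$ iff $\|\alpha\|\ge\omega\cdot n$. If $\mathrm{card}(\Sigma)=1$, then $PATTERN^{n+1}\in\mathbf{InfEx}_\alpha$ iff $\|\alpha\|\ge n$.*

The proof of Theorem 5 is completed in Section 5. We begin with the upper bounds, which use the candidate sets of [1, Lemma 14 and Corollary 15].

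Fix $n\ge1$ and a decidable set $\mathcal P$ of patterns that is closed under renaming of variables. Let $\sigma$ contain a positive example. The *level* of $\sigma$ is the least $j\le n+1$ such that $\sigma$ is consistent with $\mathbf{Lang}(S)$ for some set $S$ of $j$ canonical patterns from $\mathcal P$. Let $X(\sigma)$ be the collection of all such sets of this least size. If there is no such $j$, or no positive example, then $\sigma$ has no level.

**Lemma 7**

*(a) It is decidable whether $\sigma$ has a level. If it has one, then $X(\sigma)$ is finite, and both the level and $X(\sigma)$ can be computed from $\sigma$.*

*(b) If $\sigma\subseteq\tau$ both have levels, the level of $\sigma$ is at most that of $\tau$. If the levels are equal, then $X(\tau)\subseteq X(\sigma)$.*

*(c) Let $I$ be an informant for $L\in PATTERN^{n+1}(\mathcal P)$, and let $j(L)$ be the least number of patterns from $\mathcal P$ needed to generate $L$. For all large $s$, the level of $I[s]$ is $j(L)$ and every member of $X(I[s])$ generates $L$.*

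**PROOF.** In a consistent set of least size, every pattern generates a positive example, since otherwise it could be dropped. Its length is therefore at most that of the longest positive example. There are only finitely many canonical patterns of bounded length, which gives (a). Part (b) is immediate from the definition.

Along $I$, the level is eventually defined and never exceeds $j(L)$. By (a) and (b), first the level and then the nonempty set $X(I[s])$ become constant. Each member of the final set is consistent with all of $I$, so it generates $L$. The final level is therefore $j(L)$. □

Part (b) of the next theorem, for $\delta=1$, is the theorem of Ambainis, Jain and Sharma.

**Theorem 8** *Let $n\ge1$ and $0<\delta\le1$.*

*(a) Suppose that $\mathbf{Lang}(S)=\mathbf{Lang}(S')$ is decidable with oracle $A$ for finite $S,S'\subseteq\mathcal P$. If $\|\alpha\|\ge\lceil\delta(n+1)\rceil-1$, then $PATTERN^{n+1}(\mathcal P)\in\mathbf{InfEx}_\alpha[A,\delta]$.*

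*(b) If $\mathrm{card}(\Sigma)\ge2$ and $\|\alpha\|\ge\omega\cdot\lceil\delta n\rceil$, then $PATTERN^{n+1}\in\mathbf{InfEx}_\alpha[\emptyset,\delta]$.*

*For $\delta=1$, both learners are deterministic.*

**PROOF.** Each learner first selects a set $J$ of levels uniformly from a fixed finite collection. It uses rejection sampling, with one attempt per input item. Until the selection is made it outputs "?" and leaves the counter unchanged. The selection ends with probability $1$. For $\delta=1$ there is only one possible $J$, and no coin is needed.

(a) Let $k=\lceil\delta(n+1)\rceil$, and let $J$ be a $k$-element subset of $\{1,\ldots,n+1\}$. On input $\sigma$, the learner checks that

- the level of $\sigma$ belongs to $J$,
- it has not yet issued a conjecture at this level, and
- all members of $X(\sigma)$ generate the same language.

If so, it conjectures a grammar for that language. Otherwise it repeats its previous output.

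At most $k$ conjectures are issued, so a counter starting at $k-1$ suffices. Suppose the target is $L$ and $j(L)\in J$. By Lemma 7 a conjecture is issued at level $j(L)$, and it is the last one. It is correct because, at this level, $X(\sigma)$ contains a set generating $L$. Finally, $\Pr[j(L)\in J]=k/(n+1)\ge\delta$.

(b) Let $k=\lceil\delta n\rceil$, and let $J$ be a $k$-element subset of $\{2,\ldots,n+1\}$. For a finite set $S$ of patterns, let $G_S$ be a grammar for $\mathbf{Lang}(S)$ computed from $S$. The counter starts at $\omega\cdot k$. On input $\sigma$ the learner acts as follows.

- If the level is $1$ and $X(\sigma)=\{S\}$, it outputs $G_S$ and keeps its counter.
- If the level is $j\in J$, it outputs $G_S$ for the least $S\in X(\sigma)$ in a fixed effective ordering. It sets the counter to
$$\omega\cdot\mathrm{card}(\{j'\in J\mid j'>j\})+\mathrm{card}(X(\sigma)).$$
- In all other cases it keeps its output and its counter.

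By Lemma 7(b), no mind change occurs at level $1$. The counter falls when the learner first acts at a level in $J$. Within that level it never rises, and the conjecture changes only if $X(\sigma)$ shrinks, in which case the counter falls again.

If $j(L)=1$, Lemma 7(c) and Angluin's theorem show that $X(I[s])$ is eventually a singleton, so the learner succeeds with probability $1$. If $j(L)>1$, it succeeds whenever $j(L)\in J$. This has probability $k/n\ge\delta$. □

## 4 Pattern Languages and Register Machines

Throughout this section, $a$ and $b$ are distinct letters of $\Sigma$. We first describe the walks of a graph by finitely many forbidden patterns. Kucherov and Rusinowitch [13] used forbidden patterns in a related way to describe computations of counter machines.

For a nonempty sequence of natural numbers, put
$$\mathrm{code}(n_1,\ldots,n_k)=ba^{n_1}ba^{n_2}\cdots ba^{n_k}b.$$
The sequence is a *walk* in $E\subseteq N^2$ if each consecutive pair belongs to $E$. It is *simple* if its entries are pairwise distinct.

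A subset of $N^2$ is *linear* if it has the form $\{v_0+t_1v_1+\cdots+t_lv_l\mid t_1,\ldots,t_l\in N\}$, where $l\ge0$ and $v_i\in N^2$. It is *semilinear* if it is a finite union of linear sets. We use the theorem of Ginsburg and Spanier [8] that the complement of a semilinear subset of $N^2$ is semilinear.

Say that a pattern $\gamma$ *occurs in* a string $w$ if some factor (contiguous substring) of $w$ belongs to $\mathbf{Lang}(\gamma)$.

**Lemma 9** *Let $E\subseteq N^2$ be semilinear. There is a finite set $\Gamma$ of patterns such that:*

*(a) $bbb\in\Gamma$, and each member of $\Gamma$ contains at most three letters $b$;*

*(b) if $w\in b\Sigma^*b$ and no member of $\Gamma$ occurs in $w$, then $w$ is the code of a walk in $E$;*

*(c) no member of $\Gamma$ occurs in the code of a simple walk in $E$.*

**PROOF.** Write $N^2-E$ as a finite union of linear sets. A parameter in $N$ either lies in $\{0,1,2\}$ or equals $3t+i$ with $t\ge1$ and $i\in\{0,1,2\}$. Splitting each parameter into these cases expresses $N^2-E$ as a finite union of sets
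$$\Big\{(c,c')+\sum_{i=1}^l t_i(3d_i,3d'_i)\ \Big|\ t_1,\ldots,t_l\ge1\Big\}.\tag{1}$$
For each of these sets, put into $\Gamma$ the pattern
$$b\,a^{c}x_1^{3d_1}\cdots x_l^{3d_l}\;b\,a^{c'}x_1^{3d'_1}\cdots x_l^{3d'_l}\;b.\tag{2}$$
Also put into $\Gamma$ the pattern $bbb$ and each letter of $\Sigma-\{a,b\}$. Then (a) holds. Substituting members of $a^+$ into (2) gives exactly the strings $\mathrm{code}(i,i')$ with $(i,i')$ in (1).

A string $w$ as in (b) uses only $a$ and $b$, so it is the code of a sequence. A consecutive pair outside $E$ would give an occurrence of a pattern (2). This proves (b).

For (c), let $w$ be the code of a simple walk. For each $i$, the factor $ba^ib$ appears at no more than one position of $w$. Suppose $vvv$ is a factor of $w$ and $v$ contains $b$. Then $vv$ contains a factor $ba^ib$, and this factor appears at two positions of $vvv$, at distance $|v|$. That is impossible. Hence every nonempty $v$ whose cube is a factor of $w$ lies in $a^+$.

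In particular, $bbb$ does not occur in $w$. Every variable present in (2) appears there as a cube. An occurrence of (2) in $w$ would therefore replace all its variables by members of $a^+$, and would exhibit a consecutive pair of the walk outside $E$. Finally, $w$ has no letters other than $a$ and $b$. □

The next lemma merges $\Gamma$ into one pattern. Its selector variables are adapted from the inclusion constructions of [7,12], and especially from the nonerasing construction of Bremer and Freydenberger [5].

**Lemma 10** *Let $\Gamma$ be a finite set of patterns satisfying Lemma 9(a). There are a pattern $P$ and strings $\lambda,\rho$ such that, for all $w\in\Sigma^+$,*
$$\lambda w\rho\in\mathbf{Lang}(P)\iff\text{some member of }\Gamma\text{ occurs in }w.$$

**PROOF.** Let $\Gamma=\{\gamma_1,\ldots,\gamma_m\}$, with variables renamed so that different members share none. Take new variables $x,x',s_i,y_i,y'_i$ for $1\le i\le m$, and $g_0,\ldots,g_m$. Put
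$$B_i=s_i^4\,y_i\,\gamma_i\,y'_i\,s_i^4.$$
Let $\bar B_i$ be obtained from $B_i$ by replacing every variable by $a$, and let
$$D=a\bar B_1a\bar B_2\cdots a\bar B_ma.$$
Then $D$ begins and ends with $a$ and has no factor $b^4$. Define
$$\begin{aligned}
P&=xx'\;b^5\;x\,s_1\cdots s_m\,x'\;b^5\;g_0B_1g_1\cdots B_mg_m,\\
\lambda&=a^{m+1}\;b^5\;a^mba^m\;b^5\;D\,b^4a,\\
\rho&=ab^4\,D.
\end{aligned}$$

Suppose first that $w=w'(\gamma_i\theta)w''$. Substitute $b$ for $s_i$, $a^{m+1-i}$ for $x$, and $a^i$ for $x'$. Substitute $a$ for all variables of the blocks $B_j$ with $j\ne i$. The part of $P$ before $g_0$ becomes $a^{m+1}b^5a^mba^mb^5$.

In $B_i$, use $\theta$ on $\gamma_i$, and substitute $aw'$ for $y_i$ and $w''a$ for $y'_i$. Then $B_i$ becomes $b^4awab^4$. In the string $D\,b^4awab^4\,D$, match $B_1,\ldots,B_{i-1}$ with their images in the first copy of $D$, match $B_i$ with the middle part, and match $B_{i+1},\ldots,B_m$ with their images in the second copy. All remaining gaps are nonempty, and we substitute them for $g_0,\ldots,g_m$. Thus $\lambda w\rho\in\mathbf{Lang}(P)$.

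Conversely, suppose $P\theta=\lambda w\rho$. Since $bbb\in\Gamma$, we may assume that $w$ has no factor $bbb$. Then $b^5$ appears at exactly two positions of $\lambda w\rho$, and these must match the two displayed blocks $b^5$ of $P$. Hence
$$(xx')\theta=a^{m+1},\qquad (xs_1\cdots s_mx')\theta=a^mba^m.$$
It follows that $(s_1\cdots s_m)\theta$ has length $m$ and contains $b$. So each $s_j\theta$ is a single letter, and $s_i\theta=b$ for some $i$.

Now $B_i\theta=b^4\,(y_i\gamma_iy'_i)\theta\,b^4$ is a factor of $D\,b^4awab^4\,D$, in which $b^4$ appears at exactly two positions. Therefore $(y_i\gamma_iy'_i)\theta=awa$. Since $y_i\theta$ and $y'_i\theta$ are nonempty, $\gamma_i\theta$ is a factor of $w$. □

We can now construct the chains.

**Theorem 11** *Let $H\subseteq N^2$ be r.e. There are a pattern $P$ and a computable family of patterns $q_{z,t}$ $(z,t\in N)$, each of the form $uxv$ with $u,v\in\Sigma^+$ and $x$ a variable, such that:*

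*(a) $|q_{z,t}|>z$ and $\mathbf{Lang}(q_{z,t+1})\subseteq\mathbf{Lang}(q_{z,t})$;*

*(b) $\mathbf{Lang}(q_{z,t})\cap\mathbf{Lang}(q_{z',t'})=\emptyset$ whenever $z\ne z'$;*

*(c) the set*
$$\Delta_{z,t}=\mathbf{Lang}(q_{z,t})-\big(\mathbf{Lang}(q_{z,t+1})\cup\mathbf{Lang}(P)\big)$$
*is infinite if $(z,t)\in H$, and empty otherwise.*

**PROOF.** Every r.e. relation is the halting set of a deterministic register machine [16]. Take one that halts from the register contents $(z,t,0,\ldots,0)$ exactly when $(z,t)\in H$. Its labels are $1,\ldots,\ell$, with start label $1$ and halting label $\ell$. Each label $j<\ell$ carries an instruction of one of two kinds:

- increment register $i$ and go to $j'$;
- if register $i$ is positive, decrement it and go to $j'$, and otherwise go to $j''$.

Let $\pi_1=2,\pi_2=3,\ldots$ be the primes. Represent register contents $(c_1,c_2,\ldots)$ by $\prod_i\pi_i^{c_i}$. For $0\le j\le\ell$ and $v\ge1$, put $[j,v]=(\ell+1)v+j$. These numbers are positive and pairwise distinct. Let $E$ consist of the following edges, for all $v\ge1$:

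1. $[0,v]\to[0,3v]$ and $[0,v]\to[1,v]$;
2. for an increment instruction at $j$, the edge $[j,v]\to[j',\pi_iv]$;
3. for a decrement instruction at $j$, the edge $[j,\pi_iv]\to[j',v]$ and, if $\pi_i\nmid v$, the edge $[j,v]\to[j'',v]$;
4. $[\ell,v]\to[\ell,2v]$ and $[\ell,v]\to0$.

Splitting the condition $\pi_i\nmid v$ into residue classes shows that $E$ is semilinear. Let $P,\lambda,\rho$ be given by Lemmas 9 and 10. Define
$$u_{z,t}=\mathrm{code}\big([0,2^z3^0],[0,2^z3^1],\ldots,[0,2^z3^t]\big),\qquad q_{z,t}=\lambda\,u_{z,t}\,x\,bb\,\rho.$$

The string $u_{z,t}$ is longer than $z$ and is a prefix of $u_{z,t+1}$, which gives (a). Its first block of $a$'s determines $z$, which gives (b).

For (c), suppose $\lambda w\rho\in\Delta_{z,t}$. By Lemmas 10 and 9(b), $w$ is the code of a walk in $E$. This walk starts with the $t+1$ vertices listed in $u_{z,t}$. It ends in $0$, because $w$ ends in $bb$.

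The vertex after $[0,2^z3^t]$ is either $[0,2^z3^{t+1}]$ or $[1,2^z3^t]$. The former has only positive successors, so in that case $w\in u_{z,t+1}\Sigma^+bb$. This contradicts $\lambda w\rho\notin\mathbf{Lang}(q_{z,t+1})$. The walk therefore passes through $[1,2^z3^t]$. From there it follows the computation on input $(z,t)$ until the label $\ell$ is reached. The vertex $0$ can be entered only from label $\ell$, so the computation halts and $(z,t)\in H$.

Conversely, let $(z,t)\in H$ and $i\in N$. Consider the walk that visits the vertices listed in $u_{z,t}$, moves to $[1,2^z3^t]$, follows the computation to label $\ell$, takes $i$ doubling edges, and ends in $0$. A halting deterministic computation repeats no configuration, so this walk is simple.

Let $w_i$ be its code. By Lemmas 9(c) and 10, $\lambda w_i\rho\notin\mathbf{Lang}(P)$. This string belongs to $\mathbf{Lang}(q_{z,t})$. It does not belong to $\mathbf{Lang}(q_{z,t+1})$, because the $(t+2)$nd vertex of the walk is $[1,2^z3^t]$. The strings $w_i$ are distinct, so $\Delta_{z,t}$ is infinite. □

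## 5 Ordinal Complexity and Undecidability

We first isolate a step common to both lower bounds. Let $(\mathbf M_r,\mathbf F_r)$ witness $\mathcal C\in\mathbf{InfEx}^*_\alpha[A,\delta]$. Define the *rank*
$$\mathrm{rk}_r(\sigma)=\begin{cases}\|\mathbf F_r(\sigma)\|+1,&\text{if }\mathbf M_r(\sigma)={?};\\ \|\mathbf F_r(\sigma)\|,&\text{otherwise.}\end{cases}$$
For $\sigma\subseteq\tau$ we have $\mathrm{rk}_r(\tau)\le\mathrm{rk}_r(\sigma)$. The inequality is strict exactly when
$$\mathbf F_r(\sigma)\ne\mathbf F_r(\tau)\quad\text{or}\quad\mathbf M_r(\sigma)={?}\ne\mathbf M_r(\tau).\tag{3}$$

On a fixed input the learner halts for every $r$. By König's lemma its tree of computations is finite, and the tree can be constructed with oracle $A$. Hence, for fixed $\sigma$, the rank $\mathrm{rk}_r(\sigma)$ takes only finitely many values. Also, the probability of (3) is a rational number computable from $\sigma,\tau$ with oracle $A$.

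Fix a rational $\eta$ with $0<\eta<\delta$ and an integer $k\ge2$ with $1/k<\delta-\eta$. Call a pair $(\sigma,\tau)$ *costly* if $\sigma\subseteq\tau$ and
$$\Pr[\mathrm{rk}_r(\tau)<\mathrm{rk}_r(\sigma)]>\eta.$$
This property is decidable with oracle $A$.

**Lemma 12** *Suppose $\sigma$ is consistent with each of $L_1,\ldots,L_k\in\mathcal C$, and $L_i\ne^*L_j$ for $i\ne j$. Then there is a costly pair $(\sigma,\tau)$ with $\tau$ consistent with some $L_i$.*

**PROOF.** The $k$ events "$\mathbf M_r(\sigma)$ is a grammar for a finite variant of $L_i$" are disjoint. Choose $i$ whose event has probability at most $1/k$, and extend $\sigma$ to an informant $I$ for $L_i$.

With probability at least $\delta-1/k>\eta$, the learner $*$-succeeds on $I$ and this event fails. In every such run the output changes after $\sigma$. The change is either a first conjecture or a mind change, so the rank falls. The events $\mathrm{rk}_r(I[s])<\mathrm{rk}_r(\sigma)$ increase with $s$. Hence $\tau=I[s]$ works for large $s$. □

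The finite lower bound holds for every oracle.

**Theorem 13** *Let $\mathcal P=\{p_1,p_2,\ldots\}$, where $|p_i|\to\infty$ and each $\mathbf{Lang}(p_i)$ has infinitely many strings that belong to no other $\mathbf{Lang}(p_j)$. If $PATTERN^{n+1}(\mathcal P)\in\mathbf{InfEx}^*_\alpha[A,\delta]$, then $\|\alpha\|\ge\lceil\delta(n+1)\rceil-1$.*

**PROOF.** We may assume that $\|\alpha\|=c$ is finite. Fix a learner, $\eta$ and $k$ as above. Start with $\sigma_0=\Lambda$ and $S_0=\emptyset$.

Suppose $j\le n$ and $\sigma_j$ is consistent with $\mathbf{Lang}(S_j)$, where $S_j\subseteq\mathcal P$ has $j$ elements. Take $k$ patterns $p\in\mathcal P-S_j$ longer than all strings in $\sigma_j$. The $k$ languages $\mathbf{Lang}(S_j\cup\{p\})$ satisfy the hypothesis of Lemma 12. We obtain a costly pair $(\sigma_j,\sigma_{j+1})$ and a set $S_{j+1}=S_j\cup\{p\}$ whose language is consistent with $\sigma_{j+1}$.

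Over these $n+1$ steps, the expected number of steps at which the rank falls exceeds $(n+1)\eta$. In every run this number is at most $c+1$. Letting $\eta$ tend to $\delta$ gives $c+1\ge\delta(n+1)$. □

For the transfinite lower bound, assume $\mathrm{card}(\Sigma)\ge2$. Fix a computable bijection between $N$ and the tuples $(y,k,e_1,\ldots,e_m)$ of natural numbers with $k\ge2$ and $m\ge1$. The entry $y$ is padding. If $z$ codes such a tuple, let
$$(z,t)\in H\iff\text{for some }i\in\{0,\ldots,m\},\ \ \mathrm{card}(\{j\mid e_j\in K\})\ge i\ \text{ and }\ k^{m-i}\mid t+1.$$
The set $H$ is r.e. If exactly $i$ of the entries $e_1,\ldots,e_m$ lie in $K$, counted with multiplicity, then
$$(z,t)\in H\iff k^{m-i}\mid t+1.\tag{4}$$

Apply Theorem 11 to $H$. The resulting pattern $P$ depends only on $\Sigma$. Let $\mathcal U_j$ be the class of unions of $\mathbf{Lang}(P)$ with at most $j$ of the languages $\mathbf{Lang}(q_{z,t})$. Thus $\mathcal U_j\subseteq PATTERN^{j+1}$.

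**Theorem 14** *Let $n\ge1$ and $K\not\le_TA$. If $\mathcal U_n\in\mathbf{InfEx}^*_\alpha[A,\delta]$, then $\|\alpha\|\ge\omega\cdot\lceil\delta n\rceil$.*

**PROOF.** Fix a learner for $\mathcal U_n$, and $\eta$ and $k$ as above. A *costly chain of length $m$* is a sequence $\sigma_0,\ldots,\sigma_m$ in which every consecutive pair is costly. We show that one additional pattern yields costly chains of any length. The induction on tuples below is in the style of arguments from the theory of bounded queries; see, for example, [3].

**Lemma 15** *Let $j<n$, let $\sigma$ be consistent with some $L\in\mathcal U_j$, and let $m\ge1$. There is a costly chain of length $m$ that starts at $\sigma$ and ends in a segment consistent with a member of $\mathcal U_{j+1}$.*

**PROOF.** Fix a representation of $L$ as a member of $\mathcal U_j$. Choose $z_0$ larger than the length of every string in $\sigma$, and larger than the first index of every $q_{z,t}$ in this representation. For $\vec e\in N^m$, let $z(\vec e)$ be the least number above $z_0$ that codes a tuple $(y,k,\vec e)$. Put
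$$L(\vec e,t)=L\cup\mathbf{Lang}(q_{z(\vec e),t})\qquad(0\le t<k^m).$$
These languages belong to $\mathcal U_{j+1}\subseteq\mathcal U_n$, and they are uniformly decidable. By Theorem 11(a), $\sigma$ is consistent with all of them. By Theorem 11(a) and (b), they decrease with $t$, and
$$L(\vec e,t)-L(\vec e,t')=\bigcup_{t\le s<t'}\Delta_{z(\vec e),s}\qquad(t<t').$$

For $0\le i\le m$, divide $\{0,\ldots,k^m-1\}$ into consecutive intervals of length $k^{m-i}$, called *$i$-blocks*. Two numbers $t<t'$ lie in different $i$-blocks exactly when $k^{m-i}\mid s+1$ for some $s$ with $t\le s<t'$. So (4) and Theorem 11(c) give the following.

> (†) Suppose exactly $i$ entries of $\vec e$ lie in $K$. Then $L(\vec e,t)=L(\vec e,t')$ if $t$ and $t'$ lie in the same $i$-block, and $L(\vec e,t)\ne^*L(\vec e,t')$ otherwise.

Call $\vec e$ *$i$-good* if there are a costly chain $\sigma=\sigma_0,\ldots,\sigma_i$ and an $i$-block $B$ such that $\sigma_i$ is consistent with $L(\vec e,t)$ for every $t\in B$. The set of $i$-good tuples is r.e. in $A$. We prove the following by induction on $i\le m$.

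> For all $e_{i+1},\ldots,e_m\notin K$ there are $e_1,\ldots,e_i\in K$ such that $(e_1,\ldots,e_m)$ is $i$-good.

Every tuple is $0$-good. Assume the statement for some $i<m$, and fix $e_{i+2},\ldots,e_m\notin K$. Let
$$V=\{e\mid(\exists e_1,\ldots,e_i\in K)\,[(e_1,\ldots,e_i,e,e_{i+2},\ldots,e_m)\text{ is }i\text{-good}]\}.$$
This set is r.e. in $A$, and it contains $N-K$ by the induction hypothesis. If $V=N-K$, then both $K$ and its complement would be r.e. in $A$, giving $K\le_TA$. So $V$ contains some $e_{i+1}\in K$.

We thus have an $i$-good tuple $\vec e$ whose first $i+1$ entries lie in $K$ and whose other entries are the prescribed ones outside $K$. Let $\sigma_0,\ldots,\sigma_i$ and $B$ witness that it is $i$-good. The block $B$ splits into $k$ different $(i+1)$-blocks. By (†), each of these determines one language, and no two of the $k$ languages are finite variants of each other. The segment $\sigma_i$ is consistent with all of them. Lemma 12 gives a costly pair $(\sigma_i,\sigma_{i+1})$ with $\sigma_{i+1}$ consistent with one of them. Hence $\vec e$ is $(i+1)$-good, and the induction is complete.

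The case $i=m$ proves the lemma. □

We return to Theorem 14. There is nothing to prove if $\|\alpha\|\ge\omega^2$. So let $\|\alpha\|=\omega\cdot h+c$ with $h,c\in N$, and write
$$\mathrm{rk}_r(\sigma)=\omega\cdot h_r(\sigma)+c_r(\sigma),\qquad h_r(\sigma),c_r(\sigma)\in N.$$
Then $h_r(\Lambda)=h$, and $h_r$ does not increase along extensions.

Fix $\varepsilon>0$. We construct $\Lambda=\tau_0\subseteq\tau_1\subseteq\cdots\subseteq\tau_n$, with each $\tau_j$ consistent with a member of $\mathcal U_j$. Given $\tau_j$ with $j<n$, let $C$ be the largest of the finitely many values of $c_r(\tau_j)$. Choose $m\ge1$ with $C/m\le\varepsilon$. By Lemma 15 there is a costly chain of length $m$ from $\tau_j$ to a segment $\tau_{j+1}$ consistent with a member of $\mathcal U_{j+1}$.

Let $Y_r$ be the number of steps of this chain at which $\mathrm{rk}_r$ falls. We always have $Y_r\le m$. If $h_r(\tau_{j+1})=h_r(\tau_j)$, every fall is in the finite part of the rank, and so $Y_r\le C$. Consequently
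$$m\eta<\mathrm E[Y_r]\le C+m\cdot\Pr[h_r(\tau_{j+1})<h_r(\tau_j)].$$
The last probability therefore exceeds $\eta-\varepsilon$.

In each run, $h_r$ falls at most $h$ times. Taking expectations gives
$$h\ge\sum_{j<n}\Pr[h_r(\tau_{j+1})<h_r(\tau_j)]>n(\eta-\varepsilon).$$
Since $\varepsilon>0$ and the rational $\eta\in(0,\delta)$ were arbitrary, $h\ge\delta n$. Thus $\|\alpha\|\ge\omega\cdot\lceil\delta n\rceil$. □

**PROOF OF THEOREM 5.** Clearly (a) implies (b).

Suppose first that $\mathrm{card}(\Sigma)\ge2$ and $K\not\le_TA$. Then (b) implies (c) by Theorem 14, and (c) implies (a) by Theorem 8(b).

In the remaining cases, equality of finite unions of pattern languages is decidable with oracle $A$. If $K\le_TA$, this holds because inequality is r.e. If $\Sigma=\{a\}$, consider a pattern with $c$ letters whose variables occur $k_1,\ldots,k_l$ times. It generates the regular language $a^c(a^{k_1})^+\cdots(a^{k_l})^+$, and equality of regular languages is decidable. So (c) implies (a) by Theorem 8(a).

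To obtain (c) from (b) in these cases, apply Theorem 13 to $p_i=x^{\pi_i}$, where $\pi_i$ is the $i$th prime. For $a\in\Sigma$ and $s\ge1$, the string consisting of $\pi_i^s$ letters $a$ belongs to $\mathbf{Lang}(p_i)$ and to no other $\mathbf{Lang}(p_j)$.

The assertion about deterministic learners is part of Theorem 8. □

The proofs also determine the complexity for two familiar restrictions on patterns.

**Corollary 16** *Let $\mathrm{card}(\Sigma)\ge2$.*

*(a) There is a number $v_0$, depending only on $\Sigma$, such that Theorem 5 holds for unions of patterns with at most $v$ variables, for every $v\ge v_0$.*

*(b) For unions of at most $n+1$ regular patterns, the least bound is $\lceil\delta(n+1)\rceil-1$ for every oracle, with or without finitely many errors. For deterministic computable learners it is $n$.*

**PROOF.** (a) The upper bounds pass to subclasses. The lower bounds use only $P$ and patterns with one variable.

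(b) Regular patterns effectively generate regular languages, so Theorem 8(a) applies. For the lower bound, apply Theorem 13 to $p_i=a^ibx$. The languages of these patterns are infinite and pairwise disjoint. □

## 6 Conclusion

Over every alphabet with at least two letters, the bound $\omega\cdot n$ for identifying unions of $n+1$ pattern languages from informants is exact. The data alone force only $n$ mind changes. The rest of the cost comes from the learner's inability to recognize equal unions, and only oracles that compute the halting problem reduce it. Randomization lowers the coefficient of $\omega$ to $\lceil\delta n\rceil$, but no positive success probability gives a computable learner a finite bound.

The gap appears within a very small class. Unions of at most $n$ languages $u\Sigma^+v$ have a finite mind change bound, while adjoining the single language $\mathbf{Lang}(P)$ to each of them raises the complexity to $\omega\cdot n$. We have not tried to minimize $P$, and the least number of variables for which Corollary 16(a) holds remains open.
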